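# The Price of Short Time Stamps in Many-Agent Reinforcement Learning with Reward Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how precisely delayed rewards must be labelled in multi-agent reinforcement learning. Zhang, Zhang, Gu and Li learn an $\epsilon$-coarse correlated equilibrium in $\tilde O(H^6S(A+d)/\epsilon^2)$ episodes, with horizon $H$, $S$ states, $A$ actions per agent and delays at most $d$. Their algorithm needs each reward to name the visit that produced it. We instead allow a stamp with $q$ values, common to all agents, and add up rewards that arrive together with the same step, state and stamp. Suppose that $q\le\min\{A,d+1\}$, that $H\ge2$ is fixed, that $\epsilon$ is small enough, and that there are at least $(SA(d+1)/\epsilon^2)^3$ agents. For deterministic rewards and episode-dependent delays, we prove that the sample complexity is
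$$\tilde\Theta\Big(\frac{SA(d+1)}{q\,\epsilon^2}\Big).$$
The lower bound holds for centralized learners that know the delays, and also for Bernoulli rewards. With fewer agents we prove a weaker bound.

**Keywords:** Reward Delays, Anonymous Feedback, Markov Games, Lower Bounds

## 1. Introduction

In applications of multi-agent reinforcement learning (MARL), a late reward often comes without a record of its cause. Competing sellers see weekly revenue for each product, but not the revenue due to each advertisement. A network node may receive a running total in place of individual reports.

Zhang et al. (2023) gave convergence rates for general-sum Markov games with reward delays. Their algorithm, DA-MAVL, finds an $\epsilon$-coarse correlated equilibrium (CCE) in $\tilde O(H^6S(A+d)/\epsilon^2)$ episodes. The delay is only *added* to the number of actions, and the number of agents enters only through logarithms. The algorithm aligns the agents by using rewards in their happening order, so every reward must carry that order as a time stamp. Zhang et al. leave lower bounds open.

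Single-agent theory suggests that the stamps should be dispensable. In stochastic bandits and Markov decision processes, summing delayed rewards costs only an additive term (Pike-Burke et al., 2018; Mondal and Aggarwal, 2023), because the learner can hold a policy fixed and average what arrives. A multiplicative cost is known in adversarial bandits (Cesa-Bianchi et al., 2018), where the losses keep changing. A Markov game does not change, and a central learner controls all of its agents.

**Our Contributions.** We show that, with many agents, the guarantee of Zhang et al. cannot be obtained without stamps, and we determine what each bit of a stamp is worth. Let the stamp take $q\le\min\{A,d+1\}$ values and be common to all agents. Fix $H\ge2$, take $\epsilon$ small enough, and let the number of agents satisfy $M\ge(SA(d+1)/\epsilon^2)^3$. Then $\tilde\Omega(SA(d+1)/(q\epsilon^2))$ episodes are necessary (Theorem 1). For deterministic rewards, this many suffice (Theorem 2).

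In this regime, up to logarithmic factors:

- With no stamp, it is optimal to repeat every decision of V-learning $2d+1$ times.
- Each bit of the stamp halves the sample complexity.
- The rate of DA-MAVL is attained at $q=\min\{A,d+1\}$ and not earlier.

The cause is interference between the agents' experiments. It is present even in one-state games in which every agent has a dominant action. For smaller $M$, Theorem 1 holds with $\min\{M,1/\epsilon\}$ in place of $1/\epsilon^2$, subject to Assumption 1. We do not claim that this second bound is tight.

Related work and the full proof of the lower bound are in the appendix.

## 2. Problem Setup & Preliminary

### 2.1 Markov Games with Reward Delays and Short Stamps

An episodic Markov game has $M$ agents, horizon $H$, at most $S$ states, and a fixed initial state. Each agent has at most $A\ge2$ actions. Mean rewards $r_{m,h}(s,\boldsymbol a)$ lie in $[0,1]$. Rewards are either *deterministic*, as in Zhang et al., or independent *Bernoulli* variables. States are observed immediately. We write $[n]=\{1,\dots,n\}$.

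**Reward delays.** The reward of agent $m$ at step $h$ of episode $k$ arrives at the end of episode $k+d^k_{m,h}$. The delays are fixed in advance and bounded by a known $d$.

Zhang et al. index delays by visit, whereas we index them by episode. The conventions agree when $S=1$. With full stamps, their guarantee applies under both, since an agent can hold each reward until exactly $d$ episodes have passed.

Our lower bound uses only *window delays*: episodes are grouped into consecutive windows of length $d+1$, and every reward arrives at the end of its window.

**Stamps.** At each step the learner attaches a stamp in $[q]$ to the current visit, the same for all agents. One example is the happening order modulo $q$. After each episode, for each triple (step, state, stamp), every agent sees the number and the sum of its rewards that have just arrived.

Thus $q=1$ means that there is no stamp, while $q=d+1$ suffices to identify every reward. For Bernoulli rewards, the number and the sum are equivalent to the unordered list of individual rewards.

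**Learners.** In the lower bound, one randomized controller chooses all actions and stamps, sees the feedback of all agents, and knows the delays.

### 2.2 Learning Objective - Coarse Correlated Equilibrium

A joint policy $\pi$ may use shared randomness and all earlier states and joint actions of the episode. Let $V_m^\pi$ be the expected total reward of agent $m$.

**Definition 1.** A joint policy $\pi$ is an $\epsilon$-CCE if $V_m^{\pi'_m\times\pi_{-m}}\le V_m^\pi+\epsilon$ for every agent $m$ and every policy $\pi'_m$ that is independent of the shared randomness.

## 3. The Hard Games

The construction has two parts. A random stage game supplies the factor $A/\epsilon^2$. A tree of gates then forces the learner to solve $\tilde\Omega(S)$ stage games one after another. Throughout, let
$$W=\frac{SA(d+1)}{\epsilon^2},\qquad \iota=\ln W,\qquad \Lambda=\min\{M,1/\epsilon\},$$
$$J=\lceil100\iota\rceil,\qquad \beta=\frac1{12J^{3/2}},\qquad \tau=\frac{160\epsilon}{\beta}.$$
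Appendix B checks that all choices in this section are admissible under Assumption 1 below.

### 3.1 The Stage Game

The stage game has $n$ agents, called *players*, and an interference level $\sigma$:

- **Case I** ($M\ge W^3$): $n=\lfloor W^3/2\rfloor$ and $\sigma=1/\sqrt{Jn}$.
- **Case II** ($M<W^3$): $n=\lfloor\min\{M/2,4/\tau\}\rfloor$ and $\sigma=\tau/(4\sqrt J)$.

Let $\{e_{i,\alpha}\}_{i\in[n],\alpha\in[A]}$ be the standard basis of $\mathbb R^{nA}$. Encode a profile $a\in[A]^n$ as $\phi(a)=\sum_ie_{i,a_i}$. Independently draw a uniform $y\in[A]^n$ and vectors $\theta_1,\dots,\theta_n\sim\mathcal N(0,\sigma^2I_{nA})$. Player $i$ has mean reward $(1+\beta f_i(a))/2$, where
$$f_i(a)=\tau\,\mathbb I\{a_i=y_i\}+\operatorname{clip}\langle\theta_i,\phi(a)\rangle$$
and $\operatorname{clip}$ truncates to $[-1,1]$.

A profile is a *key* if it agrees with $y$ in at least $4n/5$ coordinates. The stage game is *regular* if every entry of every $\theta_i$ has absolute value at most $\sigma\sqrt J$. Since $\sigma\sqrt J\le\tau/4$, regularity makes $y_i$ dominant:
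$$f_i(y_i,a_{-i})-f_i(a)\ge\tau/2\qquad\text{whenever }a_i\ne y_i.\tag{1}$$

**Discussion - The role of interference.** Ignore the clipping. For each stamp, a window gives player $i$ one linear measurement of $\theta_i+\tau e_{i,y_i}$. The direction of this measurement is the sum of $\phi(a)$ over the profiles played, so it is *the same for all players*. Yet each player needs to learn a different block of $A$ coordinates. A subspace spanned by $B$ common directions contains, on average, only a fraction $B/(nA)$ of each coordinate vector's squared length. Detecting the $y_i$ therefore takes $B\gtrsim nA\sigma^2/\tau^2$ measurements.

With full stamps the same game is easy. It suffices to play uniformly for $\tilde O(A/\epsilon^2)$ episodes and wait $d$ more.

### 3.2 The Markov Game

**The tree.** Let $N$ be the largest power of two not exceeding $\max\{1,S/(256J^3)\}$. Let $\kappa$ be the smallest power of two that is at least $\sqrt\Lambda$. Take an ordered tree whose leaves $0,\dots,N-1$ all have depth $D=\lceil\log_\kappa N\rceil$, and whose internal nodes have between $2$ and $\kappa$ children. For $\ell<N-1$, *gate* $\ell$ sits at the lowest common ancestor of leaves $\ell$ and $\ell+1$, between the two children that lead to them.

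**Guards.** Besides the players, there are $\kappa-1$ teams of agents with binary actions, called *guards*. Each team consists of $4J^2$ blocks of $b=\lceil\log_2(32J)\rceil$ guards. The $c$-th team operates the $c$-th gate of every node.

Each gate has an independent uniform *password*, with one bit for each guard of its team. A block is *correct* if all its guards play their password bits. The gate *accepts* if at least $J$ blocks are correct, and otherwise it rejects.

**Transitions.** A state consists of a node and a *record*, which holds a block number and $b$ bits. Play starts at the root with a fixed record. At each step $h\le D$:

- If all gates of the current node accept, play moves to the last child and the record is kept.
- Otherwise, play moves to the child immediately left of the leftmost rejecting gate. A uniform block of that gate's team is drawn, and its number and actions overwrite the record.

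After step $D$ the state stays fixed. Two properties follow directly.

- **(T1)** Leaf $\ell\ge1$ is reached only if gate $\ell-1$ accepts.
- **(T2)** At leaf $\ell<N-1$, the record was written by gate $\ell$.

**Rewards.** At steps $h\le D$, a player gets $1$ for action $1$ and $0$ otherwise. At step $D+1$, every state (leaf, record) has its own independent stage game, which determines the players' rewards.

Each guard gets $1$ at step $D+1$, with one exception. It gets $0$ if the leaf is some $\ell<N-1$, the players play a key, and the record shows that this guard played a wrong bit at gate $\ell$.

All other rewards, including those of any remaining agents, are $0$. The Markov game is *regular* if all its stage games are.

## 4. Lower Bound and Proof Sketch

**Assumption 1.** We have $\epsilon\in(0,1)$, $\Lambda\ge C\iota^6$ and $\Lambda^{H-1}\ge S^2$, where $C$ is a sufficiently large absolute constant.

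When $M\ge W^3$, the assumption holds for every $H\ge2$ once $\epsilon$ is small enough, and likewise for $H=S=1$. Its last condition is automatic when $H\ge1+\log_2S$.

**Theorem 1.** Let Assumption 1 hold and let $1\le q\le A$. Suppose that a learner uses $K$ episodes and, under window delays, outputs an $\epsilon$-CCE with probability at least $1/2$ in every game. Then
$$K\gtrsim\frac{SA(d+1)}{q}\cdot\frac{\Gamma}{\iota^{9}},\qquad\text{where}\quad \Gamma=\begin{cases}1/\epsilon^{2},&M\ge W^3,\\ \min\{M,1/\epsilon\},&M<W^3.\end{cases}$$
This holds for deterministic rewards and for Bernoulli rewards.

Here $\gtrsim$ hides an absolute constant. In particular, let $M\ge W^3$ and fix $H$. A learner with the sample complexity of DA-MAVL must have $q=\tilde\Omega\big(A(d+1)/(A+d)\big)=\tilde\Omega(\min\{A,d+1\})$.

### 4.1 Proof Sketch of Theorem 1

The proof has three steps. Assumption 1 is in force in all of them.

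**STEP 1: Keys are hard to find.** We analyse an oracle that is strong enough to simulate both reward types. A *query* to a stage game is a nonempty list of profiles $a^1,\dots,a^R$. For every player $i$, the answer contains the sum $\sum_tf_i(a^t)$ and $J$ *spot checks*. A spot check consists of a uniform position $t\in[R]$ and $J$ *readings* of the form $f_i(a^t)+\mathcal N(0,1)$. All positions and noises are independent, also across players. Let
$$B=\Big\lfloor\frac{nA\sigma^2}{36000\,J^2\tau^2}\Big\rfloor.$$

**Lemma 1.** Suppose a procedure makes at most $B$ adaptive queries of total length at most $W$, and then outputs at most $W$ profiles. With probability at least $1-W^{-3}$, none of them is a key.

The main difficulty is that the learner can adaptively drive chosen players into the clipped region, where the linear picture of Section 3.1 fails. We show that it can do so for only a few players.

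A sum of Bernoulli rewards also reveals more than its mean, for instance through its variance. The spot checks account for this extra information.

**Lemma 2.** From player $i$'s part of an answer, one can generate a random variable with the following property. For every fixed stage game and list, its law is within total variation distance $2^{1-J}$ of the law of the sum of player $i$'s Bernoulli rewards on that list.

**STEP 2: Every equilibrium needs the last key.** If no key is played, some player wants to deviate. If a key is played at any leaf but the last, some guard usually does.

**Lemma 3.** In a regular game, every $\epsilon$-CCE reaches leaf $N-1$ and plays a key there with probability at least $1/2$.

**STEP 3: Leaves are reached one at a time.** Rewards disclose the password of gate $\ell$ only when a key is played at leaf $\ell$. Each window provides at most $q$ queries per state, so each leaf takes about $B/q$ windows.

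**Lemma 4.** Run any learner on the random game for $N\lfloor B/q\rfloor(d+1)$ episodes under window delays. Then run its output policy for one test episode. The test episode plays a key at leaf $N-1$ with probability at most $1/10$.

## 5. A Matching Upper Bound

### 5.1 The Repetition and Stamping Schemes

We use two published guarantees. Each holds with probability $1-\delta$ after $K_0$ episodes, with $\iota_0=\log(4MHSAK_0/\delta)$.

- Without delays, V-learning outputs an $O(\sqrt{H^5SA\iota_0/K_0})$-CCE (Jin et al., 2021).
- With full stamps and constant delay $d_0$, DA-MAVL outputs an $O(H^3\iota_0^2\sqrt{S(A+d_0)/K_0})$-CCE, provided $K_0\ge d_0^2S\iota_0^3$ (Zhang et al., 2023, Theorem 1). We mean the version analysed in their proof, which omits the running minimum and maximum in the value update of their pseudocode.

**Repetition ($q=1$).** To simulate one episode of V-learning, each agent draws an action for every $(h,s)$ from its current policy. It uses these actions for $2d+1$ episodes. Only the middle episode is passed to V-learning.

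**Stamping ($q\ge2$).** Work in cycles of $d+q-1$ episodes. The first $q-1$ episodes of a cycle are episodes of DA-MAVL and carry the stamps $1,\dots,q-1$. The last $d$ carry stamp $q$ and are discarded.

### 5.2 Performance Guarantee

**Theorem 2.** Let the rewards be deterministic, the delays be at most $d$, and $q\le\min\{A,d+1,\epsilon^{-2}\}$. With probability $1-\delta$, the schemes above output an $\epsilon$-CCE after
$$K=\tilde O\Big(\frac{H^6SA(d+1)}{q\,\epsilon^2}\Big)$$
episodes. Here $\tilde O$ hides powers of $\log(MHW/\delta)$. For $q=1$, the factor $H^6$ improves to $H^5$.

*Proof.* Let $q=1$, and consider the rewards that arrive during the last $d+1$ of the $2d+1$ episodes. They were all generated within these $2d+1$ episodes, so an agent's rewards with a given label $(h,s)$ are all equal. They include every reward of the middle episode. Dividing sums by counts therefore recovers that episode exactly. V-learning does not use its step-$h$ update again within the same episode, so the updates can be performed afterwards. Hence $K=(2d+1)K_0$ suffices.

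Let $q\ge2$. Every reward of a retained episode arrives by the end of its cycle and is identified by its stamp. It can thus be handed to DA-MAVL exactly $d_0=q$ retained episodes later. Since $q\le A$ and $q^2\le A/\epsilon^2$, it suffices to take $K_0=\tilde O(H^6SA/\epsilon^2)$. Each retained episode costs $(d+q-1)/(q-1)\le4d/q$ episodes. ∎

## 6. Conclusion

With many agents, a fixed horizon and small $\epsilon$, the sample complexity under deterministic rewards and $q\le\min\{A,d+1\}$ common stamps is $\tilde\Theta(SA(d+1)/(q\epsilon^2))$. The additive dependence on $A$ and $d$ in DA-MAVL therefore rests on its time stamps.

Several questions remain open: the exact rate for $M<W^3$, the dependence on $H$, and the lower bound for visit-indexed delays when $S>1$. Our argument also does not cover stamps that each agent chooses for itself.

## Appendix A. Related Work

**Delays in MARL.** V-learning (Jin et al., 2021; Song et al., 2021) learns a CCE with only logarithmic dependence on the number of agents. Zhang et al. (2023) extend it to stamped delayed rewards. Esposito et al. (2026) treat player-dependent delays in two-player zero-sum games. We know of no earlier lower bound that separates stamped from unstamped rewards in Markov games.

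**Anonymous rewards in stationary problems.** Our model with $q=1$ resembles the partial anonymity of Mondal and Aggarwal (2023), where rewards are summed state by state. For one agent, the delay enters their regret bound only through an additive $\tilde O(d(SA)^3)$. Pike-Burke et al. (2018) obtain additive penalties for stochastic bandits. Theorem 1 shows that with many agents the delay multiplies the leading term.

**Adversarial bandits.** Over $K$ rounds, Cesa-Bianchi et al. (2018) establish regret $\tilde\Theta(\sqrt{dAK})$ under anonymous feedback. Ryabchenko et al. (2025) establish $\Theta(\sqrt{KA(1+d/q)+Kd\log A})$ when only $q$ pending rounds can be tracked. Our trade-off has the same form, and Section 5 uses the repetition and selective-tracking ideas of these papers. Their lower bounds concern losses that change over time. In our deterministic games, any experiment can be repeated with the same rewards.

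**Techniques.** Analysing adaptive linear queries through Gaussian invariance is standard for matrix–vector lower bounds (for example, Simchowitz et al., 2018). Lemma 5 below is a many-instance bound of the kind studied in adaptive sensing (Arias-Castro et al., 2013). Step 3 follows the pattern of lower bounds for parallel optimization (Nemirovski, 1994). The expansion in Lemma 2, and the observation that centring makes its coefficients small, come from Han and Niles-Weed (2024). We estimate those coefficients to obtain a simulation with exponentially small error.

## Appendix B. Parameters and Standard Facts

For $C$ large enough, Assumption 1 implies the following.

- $W$ exceeds any prescribed constant, $J\ge16$, $\tau\le1$, and $1000\iota\le n\le\min\{M/2,W^3/2\}$.
- In both cases, $n\sigma^2\le1$ and $\sigma\sqrt J\le\tau/4$. In Case II, also $n\sigma\sqrt J\le1$.
- There are at most $N\cdot4J^2\cdot2^b\le S$ states if $N>1$. One state suffices if $N=1$.
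- Since $N\le S\le\kappa^{H-1}$, we have $D\le H-1$. Also $D\le\log_2S\le J$.
- The number of guards is at most $8J^3\sqrt\Lambda\le\Lambda/8$.

In Case I, $B$ is of order $A/(J^6\epsilon^2)$. In Case II it is of order $nA/J^3$, and $n\gtrsim\Lambda/J^{3/2}$. Hence
$$B\gtrsim\frac{A\Gamma}{\iota^6},\qquad q\le A\le B\le\frac{A}{2\epsilon^2},\qquad N\ge\frac S{512J^3}.\tag{2}$$
A stage game is irregular with probability at most $2n^2Ae^{-J/2}\le2W^{-43}$. The Markov game is therefore regular with probability at least $0.9$.

We use four standard facts.

**(F1)** Let $g$ be a standard Gaussian vector. Let $u_1,u_2,\dots$ be orthonormal, where $u_t$ is determined by the earlier values $\langle g,u_{t'}\rangle$ and by randomness independent of $g$. Then $\langle g,u_t\rangle$ is standard normal, and independent of those values and that randomness. We apply this to the concatenation of all players' Gaussian vectors.

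**(F2)** A $T\times T$ matrix of independent standard normals has operator norm above $2\sqrt T+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $0\preceq X_t\preceq I$ be adapted $k\times k$ matrices. With probability at least $1-ke^{-J}$, all partial sums satisfy $\sum_tX_t\preceq2\sum_t\mathbb E_{t-1}X_t+JI$. This is the master tail bound of Tropp (2011), applied with $\log\mathbb E_{t-1}e^{X_t}\preceq(e-1)\mathbb E_{t-1}X_t$.

**(F4)** Let $F$ be a polynomial of degree $j$ in independent bits, each taking both values with probability at least $1/4$. Then $\|F\|_p\le(2\sqrt p)^j\|F\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapter 10).

## Appendix C. Proof of the Lower Bound

### C.1 Step One: Proof of Lemmas 1 and 2

The following lemma is proved in Section C.1.1.

**Lemma 5.** Let $y$ be uniform on $[A]^n$, for any $n\ge1$. At each of a bounded number of steps, a procedure adaptively chooses $i_t\in[n]$ and $\mu_t\in\mathbb R^A$. It observes $z_t=\mu_t(y_{i_t})+\mathcal N(0,1)$, with fresh noise. Suppose that always $\sum_t\|\mu_t\|^2\le nA/2000$. Then its output profile agrees with $y$ in at least $3n/4$ coordinates with probability at most $e^{-n/40}$.

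**Proof of Lemma 1.**

*Few players are ever clipped.* Let $Z$ be the set of players $i$ such that $|\langle\theta_i,\phi(a)\rangle|>1$ for some queried profile $a$. In Case II, $Z$ is empty whenever the stage game is regular.

In Case I, put $T=\lfloor W\rfloor$. Apply Gram–Schmidt to the queried vectors $\phi(a)$ in order, and extend the result to orthonormal vectors $u_1,\dots,u_T$. Past answers depend on the $\theta_i$ only through their inner products with past queried vectors. By (F1), the $n\times T$ matrix $\Xi=(\langle\theta_i,u_t\rangle/\sigma)$ has independent standard normal entries.

For each queried $a$, there is a unit vector $x$ with $\langle\theta_i,\phi(a)\rangle=(\Xi x)_i/\sqrt J$ for all $i$. If $a$ clips $T$ players, then some $T\times T$ submatrix of $\Xi$ has norm above $\sqrt{JT}$. By (F2), such a submatrix exists with probability at most $n^Te^{-JT/8}\le W^{-9}$. Outside this event, $|Z|\le W^2$.

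*Spot checks are controlled by a common matrix.* Let $Y_i$ be the sum of $\sigma^2\phi(a^t)\phi(a^t)^\top$ over the positions of player $i$'s spot checks so far. The corresponding sum of conditional means is
$$\bar Y=J\sum_{\text{queries}}\frac1R\sum_{t=1}^R\sigma^2\phi(a^t)\phi(a^t)^\top .$$
It does not depend on $i$, and $\operatorname{tr}\bar Y\le JB$ because $n\sigma^2\le1$. By (F3), except with probability $n^2Ae^{-J}\le W^{-9}$, at all times
$$Y_i\preceq2\bar Y+JI\qquad\text{for all }i.\tag{3}$$

*A linear experiment.* Fix a set $Z_0$ of at most $W^2$ players in Case I, and let $Z_0=\emptyset$ in Case II. In both cases $|Z_0|\le n/20$. Modify the experiment by removing the clipping for all players outside $Z_0$. If the positions drawn for a query violate (3), stop before answering it. On the event that $Z=Z_0$ and (3) holds, the original and modified experiments coincide. The parameters of the players in $Z_0$ are independent of the others, so we regard them as private randomness of the procedure.

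For $i\notin Z_0$, let $g_i$ be the standard Gaussian vector formed by $\theta_i/\sigma$ and all of player $i$'s reading noises. Put $\rho=\tau/\sigma$, and pad the vectors $e_{i,\alpha}$ with zeros. Every sum or reading for player $i$ has the form $\langle g_i+\rho e_{i,y_i},v\rangle$, where

- $v=(\sigma\sum_t\phi(a^t),\,0)$ for a sum;
- $v=(\sigma\phi(a^t),\,\text{the basis vector of its own noise})$ for a reading.

Apply Gram–Schmidt to each player's vectors $v$. By (F1), the answers are equivalent to observations of the kind in Lemma 5, with
$$\sum_t\|\mu_t\|^2=\rho^2\sum_{i\notin Z_0}\sum_{\alpha}\|\Pi_ie_{i,\alpha}\|^2,\tag{4}$$
where $\Pi_i$ projects onto the span of player $i$'s vectors.

*Bounding (4).* Let $P$ project $\mathbb R^{nA}$ onto the span of the vectors $\sum_t\phi(a^t)$ of the answered queries. It is common to all players and has rank at most $B$.

Fix $e=e_{i,\alpha}$. Let $w$ be the vector with first part $Pe$, and with entry $\sigma\langle\phi(a^t),e-Pe\rangle$ in the coordinate of each reading. Then $\langle w,v\rangle=\langle e,v\rangle$ for all of player $i$'s vectors $v$, so $\Pi_ie=\Pi_iw$. Using (3),
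$$\begin{aligned}\|\Pi_ie\|^2\le\|w\|^2&=\|Pe\|^2+J(e-Pe)^\top Y_i(e-Pe)\\&\le\|Pe\|^2+2J\big(e^\top Y_ie+2e^\top P\bar YPe+J\|Pe\|^2\big).\end{aligned}$$
Now sum over $(i,\alpha)$. We have $\sum\|Pe\|^2\le B$ and $\sum e^\top P\bar YPe\le\operatorname{tr}\bar Y\le JB$. Each spot check of player $i$ contributes exactly $\sigma^2$ to $\sum_\alpha e^\top Y_ie$, so $\sum e^\top Y_ie\le n\sigma^2JB\le JB$. Hence (4) is at most $9J^2B\rho^2\le nA/4000$.

*Conclusion.* At least $n/2$ players lie outside $Z_0$, so Lemma 5 applies to them. A key agrees with $y$ on at least $4n/5-n/20=3n/4$ of these players. The modified experiment therefore outputs a key with probability at most $We^{-n/80}$.

In Case I there are at most $(n+1)^{W^2}\le e^{3\iota W^2}$ choices of $Z_0$, while $n/80\ge W^3/200$. In Case II there is one choice, and $n\ge1000\iota$. In both cases the sum over $Z_0$ is at most $W^{-9}$. Adding the exceptional events above gives at most $W^{-3}$. ∎

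**Proof of Lemma 2.** Represent the rewards as independent signs $X_t\in\{\pm1\}$ with means $x_t=\beta f_i(a^t)$, so that $|x_t|\le2\beta$. The answer reveals their average $\bar x$. Put $\xi_t=x_t-\bar x$. Then $\sum_t\xi_t=0$ and $|\xi_t|\le4\beta$.

Let $\nu$ be the law of $R$ independent signs with mean $\bar x$, and let $\chi_t=(X_t-\bar x)/(1-\bar x^2)$. The true law has density $\prod_t(1+\xi_t\chi_t)$ with respect to $\nu$. Permuting the signs uniformly preserves their sum and gives the density
$$p=1+\sum_{j=2}^RE_j(\xi)\,c_j,\qquad c_j=E_j(\chi)\Big/\binom Rj,$$
where $E_j$ is the $j$-th elementary symmetric polynomial. Under $\nu$, the $\chi_t$ are independent and centred, with variance at most $2$. So $c_j$ has mean zero and $\|c_j\|_2\le(2j/R)^{j/2}$.

*Truncation.* For complex $z$,
$$\Big|\prod_t(1+z\xi_t)\Big|^2\le\exp\Big(2\operatorname{Re}z\sum_t\xi_t+|z|^2\sum_t\xi_t^2\Big)\le e^{16\beta^2R|z|^2}.$$
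Cauchy's estimate on the circle $|z|^2=j/(16\beta^2R)$ gives $|E_j(\xi)|\le(16e\beta^2R/j)^{j/2}$. Thus $\|E_j(\xi)c_j\|_2\le(32e\beta^2)^{j/2}\le2^{-j}$. Dropping the terms with $j>J$ changes $p$ by at most $2^{-J}$ in $L^1(\nu)$.

*Estimation.* Newton's identities give
$$E_j(\xi)=\frac1{j!}\sum_{\omega\in\mathfrak S_j}\operatorname{sgn}(\omega)\prod_{\text{cycles }\gamma\text{ of }\omega}\ \sum_t\xi_t^{|\gamma|}.$$
Permutations with a fixed point contribute zero, and we discard them. Each remaining permutation has at most $j/2$ cycles.

Multiplying a reading at position $t$ by $\beta$ and subtracting $\bar x$ gives $\xi_t+\beta\mathcal N(0,1)$. For the $l$-th cycle $\gamma$, replace $\sum_t\xi_t^{|\gamma|}$ by $R$ times the product of the first $|\gamma|$ such variables from the $l$-th spot check. For $j\le J$ this defines an unbiased estimate $\hat E_j$ of $E_j(\xi)$.

Given the positions, the $j$ factors in each term are independent, and each has $L^J$ norm at most $4\beta+\beta\sqrt J\le2\beta\sqrt J$. Together with (F4), this gives
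$$\|\hat E_j\|_J\le R^{j/2}(2\beta\sqrt J)^j,\qquad\|c_j\|_J\le(2\sqrt2J)^jR^{-j/2}.$$
The product of these bounds is $(4\sqrt2\beta J^{3/2})^j\le2^{-j}$. Let $U=\sum_{j=2}^{\min\{J,R\}}\hat E_jc_j(X)$, with $X\sim\nu$ independent of the spot checks. Then $\|U\|_J\le1/2$, so the negative part of $1+U$ satisfies
$$\mathbb E(1+U)_-\le\mathbb E|U|^J\le2^{-J}.$$

*Sampling.* Given the spot checks, $1+U$ has $\nu$-integral $1$. Draw $X$ from the density proportional to $(1+U)_+$, and output its number of positive signs. This density differs from $1+U$ by at most $2\int(1+U)_-\,d\nu$ in $L^1(\nu)$. Averaged over the spot checks, $1+U$ equals the truncation of $p$. The averaged density is therefore within $3\cdot2^{-J}$ of $p$ in $L^1(\nu)$. Total variation distance is half the $L^1$ distance, which proves the lemma. ∎

#### C.1.1 Supporting Details

**Proof of Lemma 5.** Call a pair $(i,\alpha)$ *heavy* at time $t$ if
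$$\sum_{t'\le t:\ i_{t'}=i}\mu_{t'}(\alpha)^2>\frac1{20}.$$
At most $p=\lfloor nA/100\rfloor$ pairs ever become heavy.

Let $\mathbb P$ be the law of the experiment. Let $\mathbb P_0$ be its law when the signal $\mu_t(y_{i_t})$ is omitted from $z_t$ whenever $(i_t,y_{i_t})$ is not heavy at time $t$. Write $\delta_t$ for the omitted signal, with $\delta_t=0$ if nothing is omitted. Always $\sum_t\delta_t^2\le n/20$. The likelihood ratio is
$$L=\frac{d\mathbb P}{d\mathbb P_0}=\exp\sum_t\big(\delta_tz_t-\delta_t^2/2\big).$$
Since $\exp\sum_t(2\delta_tz_t-2\delta_t^2)$ has mean one under $\mathbb P_0$, we get $\mathbb E_0L^2\le e^{n/20}$.

Under $\mathbb P_0$, fix the noises and the private randomness. The run can be reproduced by asking "is $y_i=\alpha$?" whenever $(i,\alpha)$ becomes heavy and $y_i$ has not yet been found. This is a decision tree of depth at most $p$. It has at most $\binom pk$ leaves with $k$ positive answers, and each such leaf fixes $k$ distinct coordinates of $y$.

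Let $G$ be the number of coordinates in which the output agrees with $y$. Ignoring the constraints from negative answers, a leaf with $k$ positive answers contributes at most $(3/A)^k(1+2/A)^{n-k}$ to $\mathbb E_03^G$. Since $A\ge2$,
$$\mathbb E_03^G\le2^n(1+3/A)^p\le2^ne^{0.03n}.$$
We have $\ln2+0.03-\tfrac34\ln3<-0.1$, so Markov's inequality gives $\mathbb P_0(G\ge3n/4)\le e^{-n/10}$. By Cauchy–Schwarz,
$$\mathbb P(G\ge3n/4)\le\big(e^{n/20}e^{-n/10}\big)^{1/2}=e^{-n/40}.\qquad∎$$

### C.2 Step Two: Proof of Lemma 3

Run an $\epsilon$-CCE $\pi$ for one episode. Let $a$ be the players' profile at step $D+1$, and let $y$ be the dominant profile of the stage game reached.

*Players.* Consider the deviation in which player $i$ plays action $1$ at steps $h\le D$, and its dominant action at step $D+1$. Couple the episodes with and without the deviation until player $i$ first acts differently in them.

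If this happens at a step $h\le D$, the deviation gains at least $1$ over those steps. It loses at most $2\beta$ at step $D+1$, however the other agents react. Its net gain is at least $1-2\beta\ge\beta\tau/4$.

Otherwise, both episodes reach the same state at step $D+1$, and the other agents take the same actions there. By (1), the gain is at least $(\beta\tau/4)\,\mathbb I\{a_i\ne y_i\}$.

It follows that $\mathbb P(a_i\ne y_i)\le4\epsilon/(\beta\tau)=1/40$ for every $i$. A profile that is not a key has more than $n/5$ wrong coordinates. Hence
$$\mathbb P(a\text{ is not a key})\le1/8.\tag{5}$$

*Guards.* By (T2), a guard that always plays its password bit gets reward $1$, whatever the others do. So under $\pi$ each guard gets $0$ with probability at most $\epsilon$. There are at most $1/(8\epsilon)$ guards. Hence
$$\mathbb P(\text{leaf}<N-1,\ a\text{ is a key, and the recorded block is incorrect})\le1/8.\tag{6}$$

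*Records.* When a gate rejects, fewer than $J$ of its $4J^2$ blocks are correct. The recorded block is drawn after the actions are chosen, so it is correct with conditional probability at most $1/(4J)$. The record is written at most $D\le J$ times. Hence
$$\mathbb P(\text{leaf}<N-1\text{ and the recorded block is correct})\le1/4.\tag{7}$$

Outside the events in (5)–(7), the leaf is $N-1$ and $a$ is a key. ∎

### C.3 Step Three: Proof of Lemma 4

Split the episodes into phases $t=0,\dots,N-1$ of $\lfloor B/q\rfloor$ windows each. Append the test episode to the last phase. By (2), there are at most $W$ episodes in total.

Define the *locked run* by making two changes in each phase $t$: every gate $\ell\ge t$ rejects, and every guard gets reward $1$ at leaf $t$. By (T1), phase $t$ of the locked run visits only leaves $\ell\le t$. Drive the locked run and the true run with the same randomness. They coincide unless, in some phase $t$ of the locked run, one of the following occurs:

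- **(a)** the guards' actions would make a gate $\ell\ge t$ of the current node accept;
- **(b)** a key is played at leaf $t$.

If neither occurs, the true test episode plays no key at leaf $N-1$. It remains to bound the probabilities of the two events.

*Event (a).* Through phase $\ell$, the locked run does not use the password of gate $\ell$. Each attempt at that gate therefore succeeds with probability at most
$$\binom{4J^2}J2^{-bJ}\le\Big(\frac{4eJ}{32J}\Big)^J\le e^{-J}.$$
There are at most $WN\le W^2$ attempts, so (a) has probability at most $W^{-98}$.

*Event (b).* Fix a state $s$ at leaf $t$. It is not visited before phase $t$. During phase $t$, its stage game affects the locked run only through the players' reward sums at $(D+1,s)$, one for each player, window and stamp.

Consider a procedure with query access to this stage game. It draws all other parts of the Markov game itself, and simulates the locked run through phase $t$. At the end of each window, for each stamp used at $(D+1,s)$, it queries the list of profiles played there with that stamp. It makes at most $q\lfloor B/q\rfloor\le B$ queries, of total length at most $W$. It outputs all profiles played at $(D+1,s)$ in phase $t$.

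For deterministic rewards the simulation is exact. For Bernoulli rewards, apply Lemma 2 to each player and query. Given the game and the list, both the true sums and the simulated sums are independent across players. The two runs can therefore be coupled to agree except with probability $nB2^{1-J}\le W^{-3}$.

By Lemma 1, a key is played at $s$ in phase $t$ with probability at most $2W^{-3}$. Summing over at most $S\le W$ states, (b) has probability at most $2W^{-2}$. Together, (a) and (b) have probability below $1/10$. ∎

### C.4 Proof of Theorem 1

Suppose that $K\le N\lfloor B/q\rfloor(d+1)$. By adding episodes that the learner ignores, we may assume equality.

The random game is regular with probability at least $0.9$. In each game the learner outputs an $\epsilon$-CCE with probability at least $1/2$. By Lemma 3, the test episode then plays a key at leaf $N-1$ with overall probability at least $0.9\cdot\frac12\cdot\frac12>\frac1{10}$. This contradicts Lemma 4. By (2),
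$$K>N\Big\lfloor\frac Bq\Big\rfloor(d+1)\gtrsim\frac{SA(d+1)\,\Gamma}{q\,\iota^9}.\qquad∎$$
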